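# Convergence of the Saliency Maps of Adversarially-Trained Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient saliency maps tend to become sparse under adversarial training with $\ell_\infty$-attacks. Lunk, Krasnopolsky, Garreau and Bungert traced this effect to a selection principle. For two-layer ReLU networks, two classes and a total variation surrogate of adversarial training, they showed that a subsequence of empirical minimizers converges in $L^1$ to a Bayes classifier minimizing a gradient norm plus a Barron norm. We prove this principle for adversarial training in its original min-max form, for fully connected networks of any depth $L$, for any number of classes, and for the common activation functions. The convergence holds in $W^{1,p}$, so it applies to the saliency maps themselves. The sample size $n$ and the weight decay parameter $\lambda_n$ need only satisfy $n\lambda_n^L/\log\log n\to\infty$. For $L=2$ this condition is sharp, including the iterated logarithm. For every $L$, its exponent is the best one that does not depend on the dimension. For two classes we also treat weight decay that is negligible compared with the attack budget, and obtain a Bayes classifier of least total variation in $BV$.

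## 1 Introduction

A classifier used for important decisions should withstand small changes of its input, and its predictions should be open to inspection. The standard approach to the first requirement is the *adversarial training* of Madry et al. (2018). A basic tool for the second is the *saliency map* $\nabla f(x)$. Experiments link the two: robustly trained networks have sparser and more structured saliency maps than naturally trained ones (Tsipras et al., 2019; Etmann et al., 2019; Chalasani et al., 2020).

Lunk et al. (2026) gave a variational explanation. They minimize an empirical risk with a nonlocal total variation penalty at attack budget $\varepsilon_n$ and with weight decay $\lambda_n$. As both parameters vanish, a Bayes classifier is selected whose gradients are small in the dual norm of the attack. For $\ell_\infty$-attacks this is the $\ell_1$-norm. They list five extensions as open: the original adversarial objective, deep networks, more than two classes, other activation functions, and the regime $\lambda_n/\varepsilon_n\to0$. Their convergence is in $L^1$, which by itself says nothing about $\nabla f_n$.

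In this paper we address all five extensions and prove **convergence of the saliency maps**. We also find that depth changes the admissible scaling: the weight decay has to dominate $n^{-1/L}$ instead of $n^{-1/2}$.

Our main tool is convexity. At any depth and width, a network with bounded weight decay is a difference of two convex functions with bounded Lipschitz constants. When convex functions converge, so do their subgradients at almost every point. This gives convergence of the input gradients. It also identifies the limit of the empirical adversarial term without any relation between $\varepsilon_n$ and $n$, and without any bound on adversarial Rademacher complexities.

We prove three results:

- Theorem 1 establishes the selection principle in $W^{1,p}$ for deep multiclass networks and $\lambda_n/\varepsilon_n\to\alpha\in(0,\infty]$. It covers both the original objective and the surrogate, and it contains the main theorem of Lunk et al. (2026) under weaker hypotheses.
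- Theorem 2 treats $\alpha=0$ for two classes, where the limit may be discontinuous.
- Theorem 3 shows that the sample size condition of Theorem 1 is optimal in the two senses stated in the abstract.

## 2 Setting

Let $\Omega\subset\mathbb R^d$ be bounded and open. After a translation, $0\in\Omega$, and we put $r=\sup_{x\in\Omega}|x|$, where $|\cdot|$ is the Euclidean norm. Let $\mathcal Y$ be a finite label set, $\mu$ a probability measure on $\Omega\times\mathcal Y$, and $\mu_y=\mu(\cdot\times\{y\})$. The training data are the first $n$ terms of an i.i.d. sequence $(X_i,Y_i)\sim\mu$. Constants $c,C>0$ never depend on $n$ or on the widths. We write $t_+=\max\{t,0\}$ and
$$\delta_n=\sqrt{(\log\log n)/n}.$$

**Deep Neural Networks.** Fix a depth $L\ge2$, an output dimension $K$ and an activation function $\sigma$. A network is given by
$$z_1(x)=W_1x+b_1,\qquad z_{l+1}(x)=W_{l+1}\sigma(z_l(x))+b_{l+1},\qquad f_\theta=z_L:\mathbb R^d\to\mathbb R^K.$$
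The set $\Theta_m$ consists of the parameters with at most $m$ neurons in each hidden layer. The weight decay is $R_{WD}(\theta)=\frac12\sum_{l=1}^L\|W_l\|_F^2$. Biases are not penalized.

**Deep Barron space.** For $f:\Omega\to\mathbb R^K$ define
$$[f]_L=\inf\Big\{\liminf_{k\to\infty}R_{WD}(\theta_k): f_{\theta_k}\to f\text{ uniformly on }\Omega\Big\},\qquad \mathcal B_L=\{f:[f]_L<\infty\},$$
where the widths of the $\theta_k$ are arbitrary. This is a relaxed representation cost of the kind studied by Ongie and Parhi (2026). For $L=2$, $K=1$ and the ReLU, it equals the Barron semi-norm of Lunk et al. (2026), by their Remark 2.1 and Lemmas A.2 and A.3.

**Adversarial Training.** For a loss $\ell:\mathbb R^K\times\mathcal Y\to[0,\infty)$ let
$$\mathcal R(f)=\int\ell(f(x),y)\,d\mu,\qquad \widehat{\mathcal R}_n(f)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i),\qquad \mathcal R^\star=\inf_{\mathcal B_L}\mathcal R.$$
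We call $f$ a *Bayes classifier* if $\mathcal R(f)=\mathcal R^\star$. Attacks range over closed balls $B_\varepsilon(x)$ of a norm $\|\cdot\|$ with dual norm $\|\cdot\|_\star$. Open balls give the same suprema for continuous functions. Adversarial training minimizes
$$\frac1n\sum_{i=1}^n\ \sup_{x\in B_{\varepsilon_n}(X_i)\cap\Omega}\ell(f(x),Y_i).\tag{1}$$

**Total Variation Regularization.** For a function $\psi:\mathbb R^K\times\mathcal Y\to\mathbb R$ we set
$$\widehat{\mathrm{TV}}_n(f)=\frac1{n\varepsilon_n}\sum_{i=1}^n\Big(\sup_{x\in B_{\varepsilon_n}(X_i)\cap\Omega}\psi(f(x),Y_i)-\psi(f(X_i),Y_i)\Big)\ge0$$
and $\mathcal J_n=\widehat{\mathcal R}_n+\varepsilon_n\widehat{\mathrm{TV}}_n$. For $\psi=\ell$, the functional $\mathcal J_n$ is exactly (1). For $\mathcal Y=\{0,1\}$ and $\psi(t,y)=(1-2y)t$, it is the surrogate of Lunk et al. (2026).

**Key optimization problem.** We study
$$\inf_{\theta\in\Theta_{m_n}}\mathcal L_n(\theta),\qquad \mathcal L_n(\theta)=\mathcal J_n(f_\theta)+\lambda_nR_{WD}(\theta),\tag{2}$$
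where the positive numbers $\varepsilon_n,\lambda_n$ tend to zero. We call $\theta_n\in\Theta_{m_n}$ *quasi-minimizers* if $\mathcal L_n(\theta_n)$ exceeds the infimum by $o(\varepsilon_n+\lambda_n)$, and we write $f_n=f_{\theta_n}$.

## 3 Main results

Functions in $\mathcal B_L$ are Lipschitz by Lemma A.1, so under Assumption 2 below we can define
$$\mathrm{TV}(f)=\sum_{y\in\mathcal Y}\int_\Omega\|\nabla_x\psi(f(x),y)\|_\star\,d\mu_y(x).$$
For $\alpha\in(0,\infty]$, with $1/\infty=0$, the limit functional is
$$F(f)=\begin{cases}\alpha^{-1}\mathrm{TV}(f)+[f]_L&\text{if $f\in\mathcal B_L$ is a Bayes classifier},\\ \infty&\text{otherwise}.\end{cases}$$

**Assumption 1.** Either $\sigma$ is positively $1$-homogeneous, or $\sigma\in C^1(\mathbb R)$ and $\sigma'$ is Lipschitz with finite total variation on $\mathbb R$.

This covers ReLU, leaky ReLU, tanh, sigmoid, softplus, GELU and SiLU.

**Assumption 2.** Each $\ell(\cdot,y)$ is Lipschitz, and each $\psi(\cdot,y)$ is a difference of two convex functions on $\mathbb R^K$. Both are invariant under translations by a subspace $V\subset\mathbb R^K$, possibly $V=\{0\}$. There are $c_0,C_0>0$ such that almost surely, for all large $n$ and all Lipschitz $f:\mathbb R^d\to\mathbb R^K$,
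$$\widehat{\mathcal R}_n(f)\le\mathcal R^\star+c_0\quad\Longrightarrow\quad\operatorname{dist}(f(0),V)\le C_0(1+\operatorname{Lip}f).\tag{3}$$

We always shift the output bias of a quasi-minimizer so that $f_n(0)\perp V$. This changes neither $\mathcal L_n$ nor $\nabla f_n$.

Condition (3) keeps the output bias from escaping. It follows from Assumption 1 of Lunk et al. (2026), under which a classifier of small empirical risk takes a value in a fixed bounded interval. It also holds whenever every class has positive probability and $\sum_y\ell(z,y)\ge c\operatorname{dist}(z,V)-C$, as one sees by comparing $f$ with the constant $f(0)$. This includes the unclipped hinge, logistic and $\ell_1$-losses. It includes the softmax cross-entropy with $V=\mathbb R(1,\dots,1)$.

**Assumption 3.** The measures $\mu_y$ have Lebesgue densities, again denoted by $\mu_y$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\mathcal B_L$ contain a Bayes classifier. Suppose that*
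$$\frac{n\lambda_n^L}{\log\log n}\to\infty,\qquad m_n\lambda_n^2\to\infty,\qquad\frac{\lambda_n}{\varepsilon_n}\to\alpha\in(0,\infty].\tag{4}$$
*Then almost surely the following holds for all quasi-minimizers of (2). Every subsequence has a further subsequence along which, for some minimizer $f$ of $F$,*
$$f_n\to f\text{ uniformly on }\Omega,\qquad\nabla f_n\to\nabla f\text{ in }L^p(\Omega)\text{ for all }p<\infty,\qquad R_{WD}(\theta_n)\to[f]_L.$$

*Remark 3.1.* Take $L=2$, the ReLU, $\psi(t,y)=(1-2y)t$ and $\alpha<\infty$. Then $\alpha F$ is the limit functional of Lunk et al. (2026), and their Theorem 1 follows. In this case we have replaced $\log n$ by $\log\log n$ and $L^1$ by $W^{1,p}$. We have also removed the boundedness of the loss and the continuity and positivity of the densities. For $\psi=\ell$ we obtain the regularizer that they conjectured for (1).

For $\alpha=0$ the weights may be unbounded and the limit may jump. Here we use the data model of Lunk et al. (2026).

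**Assumption 4.** The activation is the ReLU, $K=1$, $\mathcal Y=\{0,1\}$, and $\Omega$ is connected with Lipschitz boundary. The densities $\mu_0,\mu_1$ lie in $C(\overline\Omega)$, and $\rho=\mu_0+\mu_1>0$ on $\overline\Omega$. Assumption 2 holds with $V=\{0\}$, and we are in one of two cases:

- (A) $\psi(t,y)=(1-2y)t$. We then put $\pi(t)=t$.
- (B) $\psi=\ell$ and $\ell(t,y)\ge\ell(\pi(t),y)=|\pi(t)-y|$, where $\pi(t)=\min\{1,t_+\}$.

Case (A) is the surrogate with a general loss. Case (B) is problem (1) with, for example, the $\ell_1$-loss or the hinge loss. Define
$$\mathcal S=\{u\in BV(\Omega):\mathcal R(u)=\mathcal R^\star,\ u=\pi\circ u\},\qquad\mathrm{TV}_\rho(u)=\int_\Omega\rho\,d\|Du\|_\star,$$
where $\|Du\|_\star=\|\nu\|_\star|Du|$ if $Du=\nu|Du|$. On $\mathcal S\cap\mathcal B_L$ we have $\mathrm{TV}_\rho=\mathrm{TV}$.

**Theorem 2.** *Let Assumption 4 hold, and suppose that $\lambda_n/\varepsilon_n\to0$ and $n\lambda_n^L/\log n\to\infty$. Assume one of the following:*

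1. *$m_n\varepsilon_n^2\to\infty$, and $\mathcal C:=\mathcal S\cap\mathcal B_L$ is nonempty.*
2. *$m_n\varepsilon_n^{2d+4}\to\infty$, $\lambda_n=o\big(\varepsilon_n^{1+2(d+1)/L}\big)$, and $\mathcal C:=\mathcal S$ is nonempty.*

*Then almost surely, for all quasi-minimizers of (2), the sequence $(\pi\circ f_n)$ is relatively compact in $L^1(\Omega)$. Each limit point $u$ lies in $\mathcal S$ and satisfies $\mathrm{TV}_\rho(u)\le\inf_{\mathcal C}\mathrm{TV}_\rho$.*

The first alternative has dimension-independent scalings. Under the second, $u$ has least total variation among all Bayes classifiers in $BV$, and no Bayes classifier needs to be continuous. For $L=2$, the second alternative allows $\lambda_n=n^{-1/3}$, $\varepsilon_n=n^{-1/(3d+9)}$ and $m_n=n$.

The last theorem concerns the first condition in (4).

**Theorem 3.** *Let $\sigma$ be the ReLU, $\mathcal Y=\{0,1\}$ and $\ell(t,y)=|t-y|$. Let $\psi=\ell$ or $\psi(t,y)=(1-2y)t$. In both examples below, Assumption 4 holds and $\mathcal B_L$ contains a Bayes classifier.*

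*(a) For $L=2$ and $d=1$ there are $\mu$ and $\alpha\in(0,\infty)$ such that $F$ has a unique minimizer $f^0$ and the following holds. If $\lambda_n=\alpha\varepsilon_n$, $m_n\ge2$ and $n\lambda_n^2/\log\log n$ is bounded, then almost surely no sequence of quasi-minimizers converges to $f^0$ in $W^{1,1}(\Omega)$.*

*(b) Let $L\ge2$, $\gamma>1/L$ and $d>\max\{1/\gamma,\,4/(\gamma L-1)\}$. There is $\mu$ such that, for $\varepsilon_n=\lambda_n=n^{-\gamma}$ and $m_n\ge n^6$, almost surely no sequence of quasi-minimizers has a uniformly convergent subsequence.*

**Connection to Sparse Saliency Maps.** Experiments measure sparsity by the fraction of gradient entries below a threshold $\tau$. The population version of this statistic is
$$S_\tau(f)=\frac1{Kd}\sum_{k,j}\mu\big(\{(x,y):|\partial_jf_k(x)|\le\tau\}\big).$$
It is not continuous under $L^1$ convergence of $f$. Along the subsequences of Theorem 1, however, the gradients converge in $\mu$-probability. Hence $S_\tau(f_n)\to S_\tau(f)$ for all but countably many $\tau$, and $\liminf S_\tau(f_n)\ge S_0(f)$ for every $\tau>0$. The trained networks therefore inherit the sparsity of the selected classifier.

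**Limitations and Extensions.** The results describe near-global minimizers, not a training algorithm. We do not claim that the width conditions or the dimension-dependent exponents of Theorem 2 are optimal. For $\alpha=0$, several classes remain open, as does problem (1) with losses outside case (B). Finally, the total variation affects the selection only if Bayes classifiers differ on the data, as they can for the hinge and $\ell_1$-losses. For the cross-entropy, all Bayes classifiers have the same total variation.

## 4 Related Work

**Adversarial Robustness and Interpretability.** Etmann et al. (2019) and Chalasani et al. (2020) explain the effect of robustness on saliency maps for linear models. The closest work is Lunk et al. (2026). We take from it the regularized problem, the form of the limit functional, and the Gamma-convergence strategy.

**Gradient Regularization.** The first-order expansion of the adversarial risk into a gradient penalty appears in Finlay and Oberman (2021) and García Trillos and García Trillos (2022). To pass to minimizers one needs this expansion along data-dependent sequences of nonsmooth networks, which Proposition 5.1 provides.

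**Theoretical Foundations.** Bungert et al. (2023) identified adversarial training with nonlocal total variation regularization. Bungert and Stinson (2024) proved that nonparametric population minimizers select a Bayes classifier of least perimeter, under a source condition. Siethoff (2025) studies general losses at the population level. Morris et al. (2026) prove rates for the nonparametric empirical problem with a unique, non-degenerate Bayes classifier and $n\gtrsim\varepsilon^{-Cd}$. Park et al. (2023) introduced Gamma-convergence for two-layer networks trained with weight decay on noiseless data.

**Deep Function Spaces.** Classes like those in Appendix A are studied by Neyshabur et al. (2015), E and Wojtowytsch (2020), and Nakhleh and Nowak (2026). It is known that ReLU networks are differences of convex functions (Zhang et al., 2018), and that this property survives composition (Hartman, 1959). Our width reduction is a form of Maurey's sampling argument (Barron, 1993; Barron and Klusowski, 2018).

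## 5 Sketch of Proof

Theorem 1 follows from three propositions, which are proved in Appendix D under Assumptions 1–3. The first handles the adversarial term and involves no scaling condition.

**Proposition 5.1.** *Almost surely, the following holds along every subsequence. If $R_{WD}(\theta_n)$ is bounded and $f_{\theta_n}\to f$ uniformly on $\Omega$, then $\nabla f_{\theta_n}\to\nabla f$ in $L^p(\Omega)$ for all $p<\infty$, and $\widehat{\mathrm{TV}}_n(f_{\theta_n})\to\mathrm{TV}(f)$.*

The second provides recovery sequences.

**Proposition 5.2.** *Let $m_n\to\infty$. Almost surely, for every Bayes classifier $g\in\mathcal B_L$ there are $\vartheta_n\in\Theta_{m_n}$ such that $f_{\vartheta_n}\to g$ uniformly on $\Omega$,*
$$\limsup R_{WD}(\vartheta_n)\le[g]_L,\qquad\widehat{\mathcal R}_n(f_{\vartheta_n})\le\mathcal R^\star+O(m_n^{-1/2}+\delta_n).$$

The third leads to compactness. The difference $\widehat{\mathcal R}_n-\mathcal R^\star$ can be negative, so large weights could pay for themselves by fitting noise. The first condition in (4) excludes this.

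**Proposition 5.3.** *Let $n\lambda_n^L/\log\log n\to\infty$. Almost surely, if $\mathcal L_n(\theta_n)\le\mathcal R^\star+o(1)$ and $f_n(0)\perp V$, then with $E_n=R_{WD}(\theta_n)$ we have, for large $n$,*
$$|f_n(0)|+\operatorname{Lip}f_n\le C(1+E_n)^{L/2}$$
*and*
$$\mathcal L_n(\theta_n)\ge\mathcal R(f_n)+\varepsilon_n\widehat{\mathrm{TV}}_n(f_n)+(1-o(1))\lambda_nE_n-o(\lambda_n).\tag{5}$$

*Proof of Theorem 1.* By (4), $m_n^{-1/2}+\delta_n=o(\lambda_n)$. For each Bayes classifier $g\in\mathcal B_L$, Propositions 5.2 and 5.1 give $\mathcal L_n(\vartheta_n)\le\mathcal R^\star+\lambda_n(F(g)+o(1))$. Hence quasi-minimizers satisfy
$$\limsup_{n\to\infty}\frac{\mathcal L_n(\theta_n)-\mathcal R^\star}{\lambda_n}\le\inf F<\infty.\tag{6}$$
Since $\mathcal R(f_n)\ge\mathcal R^\star$, inequalities (5) and (6) show that $E_n$ is bounded and that $\mathcal R(f_n)\to\mathcal R^\star$. Thus $|f_n(0)|+\operatorname{Lip}f_n$ is bounded. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging uniformly to some $f$. This $f$ is a Bayes classifier with $[f]_L\le\liminf E_n$.

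Proposition 5.1 gives the convergence of the gradients and of $\widehat{\mathrm{TV}}_n(f_n)$. Along this subsequence, (5) and (6) then yield
$$F(f)\le\alpha^{-1}\mathrm{TV}(f)+\liminf E_n\le\alpha^{-1}\mathrm{TV}(f)+\limsup E_n\le\inf F.$$
All these inequalities are equalities. So $f$ minimizes $F$, and $E_n\to[f]_L$. ∎

## 6 Conclusion

The selection principle of Lunk et al. (2026) holds for the original adversarial objective and for deep multiclass networks, and the saliency maps converge together with the classifiers. Greater depth requires stronger weight decay. It would be interesting to find convergence rates for the saliency maps, and the exact threshold for $\lambda_n$ in each fixed dimension.

## References

- L. Ambrosio, N. Fusco, D. Pallara (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.
- A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
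- A. Barron, J. Klusowski (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
- J. Bourgain, H. Brezis, P. Mironescu (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*.
- L. Bungert, N. García Trillos, R. Murray (2023). The geometry of adversarial training in binary classification. *Inf. Inference* 12.
- L. Bungert, K. Stinson (2024). Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. *Calc. Var. PDE* 63.
- P. Chalasani, J. Chen, A. R. Chowdhury, X. Wu, S. Jha (2020). Concise explanations of neural networks using adversarial training. *ICML*.
- K. L. Chung (1949). An estimate concerning the Kolmogoroff limit distribution. *Trans. AMS* 67.
- W. E, S. Wojtowytsch (2020). On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.* 1.
- C. Etmann, S. Lunz, P. Maass, C.-B. Schönlieb (2019). On the connection between adversarial robustness and saliency map interpretability. *ICML*.
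- C. Finlay, A. Oberman (2021). Scaleable input gradient regularization for adversarial robustness. *Mach. Learn. Appl.* 3.
- C. García Trillos, N. García Trillos (2022). On the regularized risk of distributionally robust learning over deep neural networks. *Res. Math. Sci.* 9.
- P. Hartman (1959). On functions representable as a difference of convex functions. *Pacific J. Math.* 9.
- J. Klusowski, A. Barron (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inf. Theory* 64.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Y. Lunk, A. Y. Krasnopolsky, D. Garreau, L. Bungert (2026). Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
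- A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- R. Morris, R. Murray, K. Stinson (2026). On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.
- J. Nakhleh, R. Nowak (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
- B. Neyshabur, R. Tomioka, N. Srebro (2015). Norm-based capacity control in neural networks. *COLT*.
- G. Ongie, R. Parhi (2026). Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.
- J. Park, I. Pelakh, S. Wojtowytsch (2023). Minimum norm interpolation by perceptra: explicit regularization and implicit bias. *NeurIPS*.
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- P. Savarese, I. Evron, D. Soudry, N. Srebro (2019). How do infinite width bounded norm networks look in function space? *COLT*.
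- L. Siethoff (2025). *Existence of Solutions and Asymptotic Behavior of Adversarial Training with General Loss Functions*. Master's thesis, University of Würzburg.
- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry (2019). Robustness may be at odds with accuracy. *ICLR*.
- L. Zhang, G. Naitzat, L.-H. Lim (2018). Tropical geometry of deep neural networks. *ICML*.

## Supplementary material

Appendices A–C contain auxiliary results, and Appendices D–F complete the proofs. The variables $\xi_i,\xi_{ik}$ are independent uniform signs. We use two contraction inequalities, stated for a bounded set of points $s=(s_i)_{i\le n}$.

- If $\Phi_i:\mathbb R\to\mathbb R$ are $1$-Lipschitz with $\Phi_i(0)=0$, then $\mathbb E\sup_s|\sum_i\xi_i\Phi_i(s_i)|\le2\,\mathbb E\sup_s|\sum_i\xi_is_i|$ (Ledoux and Talagrand, 1991, Theorem 4.12).
- If $\Phi_i:\mathbb R^N\to\mathbb R$ are $\Lambda$-Lipschitz, then $\mathbb E\sup_s\sum_i\xi_i\Phi_i(s_i)\le\sqrt2\Lambda\,\mathbb E\sup_s\sum_{i,k}\xi_{ik}s_{ik}$ (Maurer, 2016).

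We always work on the almost sure event that the empirical measures $\hat\mu_n$ converge weakly to $\mu$.

## A The Deep Barron Space

Let $\mathcal N_1=\{x\mapsto w\cdot x:|w|\le1\}$. Let $\mathcal N_{l+1}$ be the closure, under locally uniform convergence on $\mathbb R^d$, of the absolutely convex hull of
$$\{(g+b)_+-b_+:g\in\mathcal N_l,\ b\in\mathbb R\}.$$
For $Q\ge1$ put
$$\mathcal F_Q=\{f:\mathbb R^d\to\mathbb R^K:\ |f(0)|\le Q,\ f_k-f_k(0)\in Q\mathcal N_L\text{ for all }k\}.$$

**Lemma A.1.** *Let Assumption 1 hold.*

*(a) Every $g\in\mathcal N_l$ is $1$-Lipschitz. It can be written as $p-q$, where $p,q$ are convex, $1$-Lipschitz and vanish at $0$.*

*(b) Every component of $f_\theta-f_\theta(0)$ lies in $CR_{WD}(\theta)^{L/2}\mathcal N_L$.*

*(c) For $x_1,\dots,x_n\in\Omega$ we have $\mathbb E\sup_{g\in\mathcal N_L}|\sum_i\xi_ig(x_i)|\le C\sqrt n$.*

*Proof.* (a) We use induction and the identity
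$$(p-q+b)_+-b_+=\big(\max\{p+b,q\}-b_+\big)-q.$$
The stated properties are preserved by negation and convex combinations. By the Arzelà–Ascoli theorem they are also preserved by limits.

(b) In both cases of Assumption 1, $\sigma'(t)=c_\sigma+\nu((-\infty,t))$ almost everywhere, for some $c_\sigma\in\mathbb R$ and a finite signed measure $\nu$. Therefore
$$\sigma(t+b)-\sigma(b)=c_\sigma\big(t_+-(-t)_+\big)+\int\big[(t+b-s)_+-(b-s)_+\big]\,d\nu(s).$$
The integrand is bounded by $|t|$ and is $2$-Lipschitz in $s$, so Riemann sums converge locally uniformly in $t$. Put $\kappa=2|c_\sigma|+|\nu|(\mathbb R)$. By the homogeneity of $t\mapsto t_+$, if $g\in A\mathcal N_l$, then $\sigma(g+b)-\sigma(b)\in\kappa A\mathcal N_{l+1}$.

By induction, $z_{l,j}-z_{l,j}(0)\in A_{l,j}\mathcal N_l$. Here $A_1$ is the vector of row norms of $W_1$, and $A_{l+1}=\kappa|W_{l+1}|A_l$ with entrywise absolute values. The inequality of arithmetic and geometric means gives
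$$|A_L|\le\kappa^{L-1}\prod_l\|W_l\|_F\le\kappa^{L-1}\big(2R_{WD}(\theta)/L\big)^{L/2}.$$

(c) Let $S_l$ be the expectation with $\mathcal N_l$ in place of $\mathcal N_L$. Then $S_1\le r\sqrt n$. Taking the closed absolutely convex hull does not change the supremum. Since $|g|\le r$ on $\Omega$, only biases with $|b|\le r$ matter. The scalar contraction inequality now gives $S_{l+1}\le2(S_l+r\sqrt n)+r\sqrt n$. ∎

The next lemma reduces the width without increasing the weight decay.

**Lemma A.2.** *Let Assumption 1 hold, let $P$ be a probability measure on $\Omega$, and let $R_{WD}(\theta)\le M$. For every $m\ge2$ there is $\tilde\theta\in\Theta_m$ with*
$$R_{WD}(\tilde\theta)\le R_{WD}(\theta),\qquad f_{\tilde\theta}(0)=f_\theta(0),\qquad\|f_{\tilde\theta}-f_\theta\|_{L^2(P)}\le C_M/\sqrt m.$$

*Proof.* Constants may depend on $M$. We first reduce a single hidden layer $l$ with more than $m$ neurons. Let $w_j$ be the rows of $W_l$, let $a_j$ be the columns of $W_{l+1}$, and put $\beta_j=z_{l,j}(0)$. Let $u(x)=x$ if $l=1$, and $u(x)=\sigma(z_{l-1}(x))-\sigma(z_{l-1}(0))$ otherwise. Then $|u|\le C$ on $\Omega$, and
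$$z_{l+1}-z_{l+1}(0)=\sum_jN(a_j,w_j,\beta_j),\qquad N(a,w,\beta)=a\big[\sigma(w\cdot u+\beta)-\sigma(\beta)\big].$$
Since the biases are free, any other finite list of triples can be realized with the same value $z_{l+1}(0)$.

Call $s_j=|a_j|^2+|w_j|^2$ the size of neuron $j$, so that $\sum_js_j\le2M$. Keep the $k=\lfloor m/2\rfloor$ largest neurons. Let $J$ index the remaining neurons of positive size, which satisfy $s_j\le2M/k$. If $J$ is empty, the layer is reduced without error. Otherwise set
$$S=\sum_{j\in J}s_j,\qquad t_j=\sqrt{S/(ks_j)},\qquad\tilde N_j=N(t_ja_j,t_jw_j,\tilde\beta_j),$$
where $\tilde\beta_j=t_j\beta_j$ for homogeneous $\sigma$ and $\tilde\beta_j=\beta_j$ otherwise.

Draw $k$ independent indices from $J$ with probabilities $s_j/S$, and replace the neurons in $J$ by the corresponding $\tilde N_j$. Each new neuron has size $S/k$, so the weight decay is unchanged. Also $|\tilde N_j|\le C/k$ on $\Omega$. The random sum therefore has pointwise variance at most $C/k$, and its mean is $\sum_{j\in J}t_j^{-2}\tilde N_j$.

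For homogeneous $\sigma$, this mean equals $\sum_{j\in J}N(a_j,w_j,\beta_j)$. In the other case, both $t_j^{-2}\tilde N_j$ and $N(a_j,w_j,\beta_j)$ equal $a_j\sigma'(\beta_j)\,w_j\cdot u$ up to an error of at most
$$C|a_j||w_j|\big(|w_j|+t_j|w_j|\big)\le Cs_j/\sqrt k.$$
In both cases, some draw changes $z_{l+1}$ by at most $C/\sqrt k$ in $L^2(P)$. The map from $z_{l+1}$ to the output is $C$-Lipschitz, and the other widths are unchanged. Applying this step for $l=1,\dots,L-1$ proves the lemma. ∎

For Theorems 2 and 3 we need a standard Fourier construction (cf. Klusowski and Barron, 2018). Write $g(x)=\int e^{i\omega\cdot x}\hat g(\omega)\,d\omega$ and $A(g)=\int(1+|\omega|^2)|\hat g(\omega)|\,d\omega$.

**Lemma A.3.** *Let $\sigma$ be the ReLU, $K=1$ and $g\in C_c^\infty(\mathbb R^d)$. For every $m\ge1$ there is $\theta\in\Theta_m$ with $R_{WD}(\theta)\le CA(g)^{2/L}$ and $\sup_\Omega|f_\theta-g|\le CA(g)/\sqrt m$.*

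*Proof.* For $|t|\le r$ and smooth $\chi$, Taylor's formula reads
$$\chi(t)=\chi(-r)+\chi'(-r)(t+r)_++\int_{-r}^r\chi''(s)(t-s)_+\,ds.$$
Apply it to $\chi(t)=\cos(|\omega|t+\arg\hat g(\omega))$ with $t=\omega\cdot x/|\omega|$, and integrate against $|\hat g(\omega)|\,d\omega$. On $\Omega$ this writes $g$ as a constant plus $M\,\mathbb E[s(w\cdot x+b)_+]$. Here $M\le CA(g)$, and the random triple satisfies $|s|=|w|=1$ and $|b|\le r$.

By symmetrization and scalar contraction, some average over $m$ triples has uniform error at most $8Mr/\sqrt m$. This average is a two-layer network with $\|W_1\|_F=1$ and $\|W_2\|_F=M$. Append $L-2$ layers with one neuron, weight $1$, and a bias large enough that the ReLU acts linearly on $\Omega$. The output bias removes the added constant. By homogeneity we may rescale the layers so that $\|W_l\|_F=M^{1/L}$ for every $l$. ∎

## B Generalization Bounds

A *test family* is a collection of functions of $z=(x,y)$, indexed by $f$, of the form
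$$H_f(z)=\int\Phi_{z,v}\big(f(x),f(x'_{z,v})\big)\,dP(v).$$
Here $P$ is a probability measure, the points $x'_{z,v}\in\Omega$ do not depend on $f$, and $\Phi_{z,v}:\mathbb R^{2K}\to\mathbb R$ is $\Lambda$-Lipschitz with $|\Phi_{z,v}(0)|\le\Lambda$. All these objects are measurable in $(z,v)$ and deterministic. The loss $H_f(x,y)=\ell(f(x),y)$ is an example. Put
$$\Delta_n(Q)=\sup_{f\in\mathcal F_Q}\Big|\int H_f\,d(\hat\mu_n-\mu)\Big|.$$

**Lemma B.1.** *(a) For a fixed test family, almost surely $\Delta_n(Q)\le CQ\delta_n$ for all large $n$ and all $1\le Q\le n$.*

*(b) If the family depends on $n$, with $\Lambda$ fixed, the same holds with $\sqrt{(\log n)/n}$ in place of $\delta_n$.*

*Proof.* Fix the family and $Q$, and put $M_n=n\Delta_n(Q)$. To bound $\mathbb EM_n$, symmetrize and move the integral over $v$ outside the supremum. Subtracting $\Phi_{z,v}(0)$ costs $O(\sqrt n)$. Removing the absolute value then costs a factor $2$, because $0\in\mathcal F_Q$. The vector contraction inequality and Lemma A.1(c) give $\mathbb EM_n\le CQ\sqrt n$.

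Changing one sample changes $M_n$ by at most $CQ$. The bounded differences estimate thus gives $\mathbb Ee^{s(M_n-\mathbb EM_n)}\le e^{Cs^2nQ^2}$. As a supremum of absolute values of martingales, $(M_n)$ is a submartingale. Doob's inequality for $e^{sM_n}$, optimized over $s>0$, yields
$$\mathbb P\Big(\max_{i\le n}M_i>CQ\sqrt n\,(1+t)\Big)\le e^{-t^2}.\tag{7}$$

For (a), use (7) with $n=2^k$, $Q=2^j$ for $0\le j\le k$, and $t^2=3\log k$. The failure probabilities $(k+1)k^{-3}$ are summable. For (b), use (7) for each $n$ and its family, with $t^2=3\log n$ and all dyadic $Q\le2n$. In both cases the Borel–Cantelli lemma and monotonicity in $Q$ finish the proof. ∎

*Remark B.1.* Suppose that $\ell$ is bounded and that only one convergent subsequence is wanted, as in Lunk et al. (2026). Then $n\lambda_n^L\to\infty$ can replace the first condition in (4). Indeed, one sample now changes $M_n$ by $O(1)$. Hence $\Delta_n(Q)\le CQ(1+t)/\sqrt n$ for all $Q\ge1$, except with probability $\sum_{j\ge0}e^{-4^jt^2}$. Choose $t_n\to\infty$ with $t_n^2=o(n\lambda_n^L)$, and a subsequence along which these probabilities are summable. The proof of Theorem 1 applies along it with $t_n/\sqrt n$ in place of $\delta_n$.

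## C Results for the Nonlocal Total Variation

In this appendix Assumption 4 holds. For continuous $u$ let
$$\mathrm{TV}_\varepsilon(u)=\frac1\varepsilon\int_\Omega\Big[\mu_0(x)\Big(\sup_{B_\varepsilon(x)\cap\Omega}u-u(x)\Big)+\mu_1(x)\Big(u(x)-\inf_{B_\varepsilon(x)\cap\Omega}u\Big)\Big]dx.$$
Let $\varphi_h$ be a standard mollifier supported in $\{|x|\le h\}$, and put $g_h=g*\varphi_h$. The next lemma shows that mollifying on any fixed fraction of the attack scale recovers the total variation. For this reason Theorem 2 needs no source condition.

**Lemma C.1.** *Let $g\in BV(\mathbb R^d)$ satisfy $|Dg|(\partial\Omega)=0$, and let $\eta\in(0,1]$. Then $\limsup_{\varepsilon\to0}\mathrm{TV}_\varepsilon(g_{\eta\varepsilon})\le\mathrm{TV}_\rho(g)$.*

*Proof.* We treat the term with $\mu_0$. The other term follows by passing to $-g$. Write $h=\eta\varepsilon$ and $Dg=\nu|Dg|$. Given $\tau>0$, use Lusin's theorem and mollification to choose $\phi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $\|\phi\|\le1$ such that
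$$e:=\|\nu\|_\star-\phi\cdot\nu\ge0\qquad\text{satisfies}\qquad\int e\,d|Dg|\le\tau.$$
Split $\sup_{B_\varepsilon(x)}g_h-g_h(x)=I_1(x)+I_2(x)$, where
$$I_1(x)=g_h(x+\varepsilon\phi(x))-g_h(x),\qquad I_2(x)=\sup_{\|v\|\le1}g_h(x+\varepsilon v)-g_h(x+\varepsilon\phi(x)).$$

We have $I_1(x)/\varepsilon\le\int_0^1(\varphi_h*\|Dg\|_\star)(x+t\varepsilon\phi(x))\,dt$. For small $\varepsilon$, the maps $x\mapsto x+t\varepsilon\phi(x)$ are diffeomorphisms with Jacobian $1+O(\varepsilon)$. Fubini's theorem therefore gives
$$\frac1\varepsilon\int_\Omega I_1\mu_0\,dx\le(1+O(\varepsilon))\int\sup\{\mu_0(x):x\in\Omega,\ |x-x'|\le C\varepsilon\}\,d\|Dg\|_\star(x'),$$
with $\sup\emptyset=0$. Since $|Dg|(\partial\Omega)=0$, the right side tends to $\int_\Omega\mu_0\,d\|Dg\|_\star$ by dominated convergence.

For $\|v\|\le1$ and $|x-x'|\le C\varepsilon$, we have $(v-\phi(x))\cdot\nu(x')\le e(x')+C\varepsilon\operatorname{Lip}\phi$. Integrating $\nabla g_h=\varphi_h*Dg$ along the segment from $x+\varepsilon\phi(x)$ to $x+\varepsilon v$ yields
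$$\frac{I_2(x)}\varepsilon\le Ch^{-d}\int_{|x'-x|\le C\varepsilon}\big(e(x')+\varepsilon\operatorname{Lip}\phi\big)\,d|Dg|(x').$$
Hence $\limsup_{\varepsilon\to0}\varepsilon^{-1}\int_\Omega I_2\mu_0\,dx\le C\eta^{-d}\tau$, with $C$ independent of $\phi$. Let $\tau\to0$. ∎

The following compactness criterion is of the type introduced by Bourgain et al. (2001).

**Lemma C.2.** *Suppose that $u_n\in L^1(\Omega)$ and*
$$\iint_{\{x,x'\in\Omega:\ \|x-x'\|\le\varepsilon_n\}}|u_n(x)-u_n(x')|\,dx\,dx'\le C\varepsilon_n^{d+1}.$$
*Then there are constants $c_n$ such that $(u_n-c_n)$ is relatively compact in $L^1(\Omega)$, with all limit points in $BV(\Omega)$.*

*Proof.* Let $\chi\ge0$ be smooth and supported in $B_1(0)$, with $\chi(0)>0$. Put
$$k_n(x,x')=\frac{\chi((x-x')/\varepsilon_n)}{\int_\Omega\chi((x-z)/\varepsilon_n)\,dz},\qquad v_n(x)=\int_\Omega k_n(x,x')u_n(x')\,dx'.$$
Since $\partial\Omega$ is Lipschitz, the denominator is at least $c\varepsilon_n^d$ for $x\in\Omega$. Thus $k_n\le C\varepsilon_n^{-d}$ and $|\nabla_xk_n|\le C\varepsilon_n^{-d-1}$. Moreover $\int_\Omega k_n\,dx'=1$ and $\int_\Omega\nabla_xk_n\,dx'=0$. The hypothesis then gives $\|v_n-u_n\|_{L^1}\le C\varepsilon_n$ and $\|\nabla v_n\|_{L^1}\le C$. Take $c_n$ to be the mean of $v_n$, and apply the Poincaré inequality and compactness in $BV(\Omega)$. ∎

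## D Proofs of Propositions 5.1 to 5.3

*Proof of Proposition 5.1.* We first recall a fact about convex functions (cf. Rockafellar, 1970, Theorem 24.5). Let $G_n\to G$ be convex and equi-Lipschitz on $\mathbb R^d$, and let $G$ be differentiable at $x$. If $x_n\to x$ and $\zeta_n\in\partial G_n(x_n)$, then every limit point of the bounded sequence $(\zeta_n)$ is a subgradient of $G$ at $x$. Hence $\zeta_n\to\nabla G(x)$. A difference quotient of $G_n$ lies between the slopes given by subgradients at its two endpoints. Therefore
$$\sup_{\|v\|\le1}\Big|\frac{G_n(x_n+\varepsilon_nv)-G_n(x_n)}{\varepsilon_n}-\nabla G(x)\cdot v\Big|\to0\qquad\text{whenever }x_n\to x.\tag{8}$$

It suffices to prove the two claims along a further subsequence of any given subsequence. By Lemma A.1, the components of $f_n=f_{\theta_n}$ have the form $p_{n,k}-q_{n,k}$, where these functions are convex, equi-Lipschitz and bounded at $0$. We may assume that they converge locally uniformly. Convex functions are differentiable almost everywhere, so the fact above gives $\nabla f_n\to\nabla f$ almost everywhere on $\Omega$. The gradients are uniformly bounded, and hence converge in $L^p(\Omega)$.

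Fix $y$ and write $\psi(\cdot,y)=\chi_1-\chi_2$ with $\chi_1,\chi_2$ convex. Choose a closed ball containing all the sets $f_n(\Omega)$. Replace $\chi_i$ by the supremum of its supporting affine functions at points of this ball. This leaves $\chi_i$ unchanged on the ball and makes it globally $\Lambda$-Lipschitz for some $\Lambda$. Now put
$$G_n^i=\chi_i\circ f_n+\Lambda\sum_k(p_{n,k}+q_{n,k}).$$
This function is convex, since it is a supremum of functions $a_0+\sum_k[(\Lambda+a_k)p_{n,k}+(\Lambda-a_k)q_{n,k}]$ with $|a_k|\le\Lambda$ for $k\ge1$. The $G_n^i$ are equi-Lipschitz and converge locally uniformly. On $\Omega$ we have $\psi(f_n,y)=G_n^1-G_n^2$.

Let
$$D_n(x,y)=\varepsilon_n^{-1}\Big(\sup_{B_{\varepsilon_n}(x)\cap\Omega}\psi(f_n(\cdot),y)-\psi(f_n(x),y)\Big).$$
These functions are uniformly bounded. By (8) and the openness of $\Omega$, for Lebesgue almost every $x\in\Omega$ and *every* sequence $x_n\to x$,
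$$D_n(x_n,y)\to\|\nabla_x\psi(f(x),y)\|_\star.$$
By Skorokhod's representation theorem, there are random variables $Z_n\sim\hat\mu_n$ on an auxiliary probability space that converge almost surely to some $Z\sim\mu$. By Assumption 3, $Z$ almost surely avoids the exceptional set. Dominated convergence gives $\widehat{\mathrm{TV}}_n(f_n)=\mathbb ED_n(Z_n)\to\mathrm{TV}(f)$. ∎

*Proof of Proposition 5.2.* By the definition of $[g]_L$, there are networks with weight decay at most $[g]_L+1/n$ whose uniform distance from $g$ is at most $m_n^{-1/2}$. Apply Lemma A.2 to them, taking $P$ to be the average of $\sum_y\mu_y$ and the uniform distribution on $\Omega$. We obtain $\vartheta_n\in\Theta_{m_n}$ with $R_{WD}(\vartheta_n)\le[g]_L+1/n$ and $\|f_{\vartheta_n}-g\|_{L^2(P)}=O(m_n^{-1/2})$.

By Lemma A.1, all $f_{\vartheta_n}$ lie in one class $\mathcal F_Q$. They are thus bounded and equi-Lipschitz on $\Omega$, so they converge uniformly to $g$. Since $\ell$ is Lipschitz, $\mathcal R(f_{\vartheta_n})\le\mathcal R^\star+O(m_n^{-1/2})$. Lemma B.1(a) completes the proof. ∎

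*Proof of Proposition 5.3.* All three terms of $\mathcal L_n$ are nonnegative. So, for large $n$, we have $\widehat{\mathcal R}_n(f_n)\le\mathcal R^\star+c_0$ and $1+E_n\le C/\lambda_n$. Lemma A.1 and (3) give the first claim, and more precisely
$$f_n\in\mathcal F_{Q_n},\qquad Q_n=C(1+E_n)^{L/2}.\tag{9}$$
Since $Q_n\le C\lambda_n^{-L/2}=o(\sqrt n)$, Lemma B.1(a) applies. Using $(1+E_n)^{L/2-1}\le C\lambda_n^{1-L/2}$, we get
$$|\widehat{\mathcal R}_n(f_n)-\mathcal R(f_n)|\le C(1+E_n)^{L/2}\delta_n\le C\big(\delta_n\lambda_n^{-L/2}\big)\,\lambda_n(1+E_n).$$
The factor $\delta_n\lambda_n^{-L/2}$ tends to zero by hypothesis, which proves (5). ∎

## E Proof of Theorem 2

By Lemma A.3, networks are dense in $L^1(\Omega)$. Since $\mathcal R$ is Lipschitz on $L^1(\Omega)$, we have $\mathcal R\ge\mathcal R^\star$ on that space. Put $T^\star=\inf_{\mathcal C}\mathrm{TV}_\rho$.

**Step 1: upper bound.** We show that almost surely
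$$\mathcal L_n(\theta_n)\le\mathcal R^\star+\varepsilon_n(T^\star+o(1)).\tag{10}$$
Under the first alternative this follows from Propositions 5.2 and 5.1, because $m_n^{-1/2}+\delta_n+\lambda_n=o(\varepsilon_n)$.

Under the second alternative, fix $g\in\mathcal S$ and $\eta\in(0,1]$. Extend $g$ to a compactly supported function in $BV(\mathbb R^d)$ with $|Dg|(\partial\Omega)=0$ (Ambrosio et al., 2000, Proposition 3.21). Composing with $\pi$ preserves these properties, so we may assume $g=\pi\circ g$ on $\mathbb R^d$.

Put $h=\eta\varepsilon_n$. Then $g_h=\pi\circ g_h$ and $\|g_h-g\|_{L^1}\le h|Dg|(\mathbb R^d)$. In both cases (A) and (B), Lemma C.1 gives
$$\mathbb E\mathcal J_n(g_h)=\mathcal R(g_h)+\varepsilon_n\mathrm{TV}_{\varepsilon_n}(g_h)\le\mathcal R^\star+\varepsilon_n\big(C_g\eta+\mathrm{TV}_\rho(g)+o(1)\big).$$
The variable $\mathcal J_n(g_h)$ is an average of i.i.d. terms bounded by $Ch^{-d}$. By Hoeffding's inequality and the Borel–Cantelli lemma, it almost surely differs from its mean by
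$$O\big(h^{-d}\sqrt{(\log n)/n}\big)=o\big(\varepsilon_n^{-d}\lambda_n^{L/2}\big)=o(\varepsilon_n).$$

Since $g\in BV(\mathbb R^d)$, we have $|\hat g(\omega)|\le C/(1+|\omega|)$, and hence $A(g_h)\le Ch^{-d-1}$. Lemma A.3 provides $\vartheta_n\in\Theta_{m_n}$ with
$$\sup_\Omega|f_{\vartheta_n}-g_h|\le Ch^{-d-1}m_n^{-1/2}=o(\varepsilon_n),\qquad\lambda_nR_{WD}(\vartheta_n)\le C\lambda_nh^{-2(d+1)/L}=o(\varepsilon_n).$$
The functional $\mathcal J_n$ is $C$-Lipschitz in the uniform norm. So (10) holds with $C_g\eta+\mathrm{TV}_\rho(g)$ in place of $T^\star$. Let $\eta\to0$ along a sequence, and then let $g$ run through a minimizing sequence.

**Step 2: sampling errors.** By (5) and (10), $E_n\le C\varepsilon_n/\lambda_n$. The radius in (9) thus satisfies
$$Q_n\sqrt{(\log n)/n}\le C\varepsilon_n^{L/2}\sqrt{(\log n)/(n\lambda_n^L)}=o(\varepsilon_n).$$
By Lemma B.1(b), for each sequence of test families with a common $\Lambda$, almost surely
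$$\int H_{f_n}\,d(\hat\mu_n-\mu)=o(\varepsilon_n).\tag{11}$$
We will use only countably many such sequences.

Put $u_n=\pi\circ f_n$ and $s_y=1-2y$, and let
$$T_n=\frac1{n\varepsilon_n}\sum_{i=1}^n\ \sup_{x\in B_{\varepsilon_n}(X_i)\cap\Omega}s_{Y_i}\big(u_n(x)-u_n(X_i)\big).$$
Then $\mathcal J_n(f_n)\ge\widehat{\mathcal R}_n(u_n)+\varepsilon_nT_n$. In case (A) this is an equality. In case (B) it follows from $\ell(t,y)\ge\ell(\pi(t),y)=y+s_y\pi(t)$. Combine (10) with (11) for $H_f=\ell(\pi(f(x)),y)$. Since $\mathcal R(u_n)\ge\mathcal R^\star$ and $T_n\ge0$, we obtain
$$\mathcal R(u_n)\to\mathcal R^\star,\qquad\limsup T_n\le T^\star.\tag{12}$$

**Step 3: compactness.** We compare the optimal attack with a random one. Let $P$ be uniform on $B_1(0)$. Let $x'_{z,v}=x+\varepsilon_nv$ if this point lies in $\Omega$, and $x'_{z,v}=x$ otherwise. Take $\Phi_{z,v}(a,b)=(s_y(\pi(b)-\pi(a)))_+$. Then $\varepsilon_nT_n\ge\int H_{f_n}\,d\hat\mu_n$. After exchanging $x$ and $x'$ in the term with $y=1$, (11) gives
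$$\frac1{|B_{\varepsilon_n}(0)|}\iint_{\{x,x'\in\Omega:\ \|x-x'\|\le\varepsilon_n\}}\big(\mu_0(x)+\mu_1(x')\big)\big(u_n(x')-u_n(x)\big)_+\,dx\,dx'\le C\varepsilon_n.$$
By uniform continuity, the weight is at least $\frac12\min\rho$ for large $n$. The domain of integration is symmetric, so Lemma C.2 applies.

It remains to bound the constants $c_n$ of that lemma. Pass to a subsequence along which $u_n-c_n$ converges in $L^1$. Choose a Lipschitz function $g$ on $\mathbb R^d$ so close to the limit that, by (12), $\mathcal R(g+c_n)<\mathcal R^\star+c_0$ for large $n$. For each such $n$, weak convergence of the empirical measures gives $\widehat{\mathcal R}_{n'}(g+c_n)\le\mathcal R^\star+c_0$ for all large $n'$. By (3), $|g(0)+c_n|\le C_0(1+\operatorname{Lip}g)$.

Hence $(u_n)$ is relatively compact in $L^1(\Omega)$. By (12), its limit points lie in $\mathcal S$.

**Step 4: lower bound.** Let $u_n\to u$ in $L^1$ along a subsequence. We now compare the optimal attack with a fixed smooth one. Take $\chi_y\in C_c^\infty(\Omega)$ with $0\le\chi_y\le\mu_y$, and $\phi\in C_c^\infty(\Omega;\mathbb R^d)$ with $\|\phi\|\le1$. For large $n$, the map $x\mapsto x+s_y\varepsilon_n\phi(x)$ is a diffeomorphism of $\Omega$. It pushes $\chi_y\,dx$ forward to a measure with density
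$$\chi_y-s_y\varepsilon_n\operatorname{div}(\chi_y\phi)+O(\varepsilon_n^2),$$
where the error is uniform on $\Omega$. With the convention $0/0=0$, consider the test family
$$H_f(x,y)=\frac{\chi_y(x)}{\mu_y(x)}\,s_y\Big(\pi\big(f(x+s_y\varepsilon_n\phi(x))\big)-\pi\big(f(x)\big)\Big).$$
The summands of $T_n$ are nonnegative and $0\le\chi_y/\mu_y\le1$, so $\varepsilon_nT_n\ge\int H_{f_n}\,d\hat\mu_n$. By (11),
$$T_n\ge-\int_\Omega u_n\operatorname{div}\big((\chi_0+\chi_1)\phi\big)\,dx-o(1).$$
Together with (12), this gives $T^\star\ge\int_\Omega(\chi_0+\chi_1)\,\phi\cdot dDu$.

Let $\chi_y\to\mu_y$ pointwise along a fixed sequence. Then take the supremum over a fixed countable, uniformly dense set of admissible fields $\phi$. This yields $T^\star\ge\mathrm{TV}_\rho(u)$. ∎

## F Proof of Theorem 3

**Part (a).** Let $\Omega=(-2,2)$, $\alpha=1/112$, and
$$\rho(x)=\tfrac3{28}(1+x^2),\qquad\mu_1(x)=\rho(x)\Big(\tfrac12+\tfrac14\operatorname{sign}(x)(|x|-1)_+\Big),\qquad\mu_0=\rho-\mu_1.$$
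The attack norm is the absolute value. A continuous function is a Bayes classifier exactly when it takes values in $[0,1]$, equals $0$ on $(-2,-1]$, and equals $1$ on $[1,2)$.

For $0\le t\le\frac12$, the ramp
$$f^t(x)=\big(x-t+\tfrac12\big)_+-\big(x-t-\tfrac12\big)_+$$
is a Bayes classifier. It is a network with two neurons and weight decay $2$, and $\alpha^{-1}\mathrm{TV}(f^t)=13+12t^2$. In particular, $F(f^0)\le15$.

*The minimizer of $F$.* Every two-layer network satisfies $|Df_\theta'|(\Omega)\le\sum_j|a_j||w_j|\le R_{WD}(\theta)$ (cf. Savarese et al., 2019). By lower semicontinuity, $|Df'|(\Omega)\le[f]_2$ on $\mathcal B_2$.

Let $F(f)<\infty$ and $v=f'$. Then $v$ vanishes outside $[-1,1]$, $\int v=1$, and
$$F(f)\ge12\int(1+x^2)|v|\,dx+|Dv|(\Omega).$$
Apply the layer cake and coarea formulas to the sets $\{v>s\}$ with $s>0$. For almost every $s$, this set is, up to a null set, a finite union of disjoint closed intervals. An interval with center $z$ and length $a$ contributes
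$$a\big(12+12z^2+a^2+2/a\big)\ge15a,$$
with equality only for $z=0$ and $a=1$. Thus $F(f)\ge15\int v_+\ge15$, and equality forces $v=\mathbf 1_{(-1/2,1/2)}$. So $f^0$ is the unique minimizer, and $F(f^0)=15$.

*Failure of convergence.* Let $\lambda_n\le A\delta_n$, and fix $t\in(0,\frac12]$ with $12At<\sqrt{3/28}$. We use two laws of the iterated logarithm.

First, for i.i.d. real variables with a continuous distribution function, the empirical distribution function almost surely has uniform error $O(\delta_n)$ (Chung, 1949). Apply this to $X_i+5Y_i$ and integrate by parts. Almost surely, for large $n$ and all $H$ with $H(\cdot,y)\in W^{1,1}(\Omega)$,
$$\Big|\int H\,d(\hat\mu_n-\mu)\Big|\le C\delta_n\sum_y\|H(\cdot,y)\|_{W^{1,1}}.\tag{13}$$

Second, $\widehat{\mathcal R}_n(f^0)-\widehat{\mathcal R}_n(f^t)$ is the average of the centered i.i.d. variables $(1-2Y_i)(f^0-f^t)(X_i)$. Their variance $s^2$ is at least $\frac3{56}t^2$, because $f^0-f^t=t$ on an interval of length at least $\frac12$. By the Hartman–Wintner law, almost surely
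$$\limsup_{n\to\infty}\frac{\widehat{\mathcal R}_n(f^0)-\widehat{\mathcal R}_n(f^t)}{\delta_n}=\sqrt{2s^2}\ge t\sqrt{3/28}>12At^2.\tag{14}$$

Suppose now that quasi-minimizers $f_n$ converge to $f^0$ in $W^{1,1}$, and hence uniformly. Then $|f_n-y|\to|f^0-y|$ in $W^{1,1}$, since $(f^0)'=0$ almost everywhere on $\{f^0=y\}$. By (13) and $\mathcal R(f_n)\ge\mathcal R(f^0)$,
$$\widehat{\mathcal R}_n(f_n)\ge\widehat{\mathcal R}_n(f^0)-o(\delta_n).$$
Proposition 5.1, applied along any subsequence with bounded weight decay, gives
$$\liminf\big(\alpha^{-1}\widehat{\mathrm{TV}}_n(f_n)+R_{WD}(\theta_n)\big)\ge F(f^0)=15.$$
By the same proposition, the network $f^t$ has objective value $\widehat{\mathcal R}_n(f^t)+\lambda_n(15+12t^2+o(1))$. Quasi-minimality therefore implies
$$\widehat{\mathcal R}_n(f^0)-\widehat{\mathcal R}_n(f^t)\le(12At^2+o(1))\,\delta_n,$$
which contradicts (14).

**Part (b).** Let $X$ be uniform on $\Omega=(-\frac12,\frac12)^d$, and let $Y$ be an independent fair coin. Then $\mathcal R\ge\frac12$ for every function, and the constant $\frac12$ is a Bayes classifier. We construct a network that fits a fixed part of the noise at vanishing cost.

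Put $k=\lceil n^{1/d}\rceil$, and divide $\Omega$ into $N=k^d\ge n$ congruent cubes with centers $x_j$. Fix a nonzero $\varphi\in C_c^\infty(\Omega;[0,1])$ and set
$$\varphi_j(x)=\varphi(k(x-x_j)),\qquad U_j=\sum_{i=1}^n(2Y_i-1)\varphi_j(X_i),\qquad G=\frac12\sum_j\operatorname{sign}(U_j)\varphi_j.$$
The function $g_n=\frac12+G$ takes values in $[0,1]$, and
$$\widehat{\mathcal R}_n(g_n)=\frac12-\frac1{2n}\sum_j|U_j|.$$

A given cube contains exactly one sample with probability $\frac nN(1-\frac1N)^{n-1}\ge\frac n{eN}$. Hence $\mathbb E\sum_j|U_j|\ge\frac ne\int\varphi$. One sample changes $\sum_j|U_j|$ by at most $2$. McDiarmid's inequality and the Borel–Cantelli lemma therefore give $\limsup\widehat{\mathcal R}_n(g_n)<\frac12$ almost surely. Moreover, $\varepsilon_n\widehat{\mathrm{TV}}_n(g_n)\le C\varepsilon_nk\to0$, because $\gamma>1/d$.

The $\varphi_j$ have disjoint supports, so $(1-k^{-2}\Delta)^{d+1}G$ is bounded by $C$ and supported in $\Omega$. The Cauchy–Schwarz inequality and Plancherel's theorem give
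$$A(G)\le k^2\,\big\|(1+|\omega/k|^2)^{-d}\big\|_{L^2}\,\big\|(1+|\omega/k|^2)^{d+1}\hat G\big\|_{L^2}\le Ck^{2+d/2}\le Cn^{1/2+2/d}.$$
By Lemma A.3 and a shift of the output bias, there are $\vartheta_n\in\Theta_{m_n}$ with
$$\sup_\Omega|f_{\vartheta_n}-g_n|\le Cn^{1/2+2/d-3}\to0,\qquad\lambda_nR_{WD}(\vartheta_n)\le Cn^{-\gamma+(1+4/d)/L}\to0.$$

It follows that all quasi-minimizers satisfy
$$\limsup\widehat{\mathcal R}_n(f_n)\le\limsup\mathcal L_n(\vartheta_n)<\tfrac12.$$
If a subsequence converged uniformly to some $f$, then $\widehat{\mathcal R}_n(f_n)\to\mathcal R(f)\ge\frac12$ along it. This is a contradiction. ∎
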